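\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathtools,amsmath,amssymb,amsfonts}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The fuel cost of a small minimum impulse bit in Keplerian spacecraft rendezvous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much fuel a minimum impulse bit costs in spacecraft rendezvous. The model is the unperturbed nonlinear two-body problem with a dwell time, altitude bounds, and thrusters aligned with the local orbital frame of the chaser. The pulse sizes form an arbitrary compact set whose least element $\delta$ is small and whose largest element is $O(\delta)$. When the sizes are multiples of a common unit, the Hill-Clohessy-Wiltshire model rules out rendezvous from almost every state. We show that the nonlinear dynamics allows exact rendezvous between any orbits in a compact set strictly inside the altitude bounds. We give a formula, sharp up to constant factors, for the worst-case fuel in excess of the optimum with ideal thrusters. For a single pulse size and a target of eccentricity $e$, the excess has order $\delta/(e+\delta^{1/2})$ in normalized units, and order $\delta/(e^2+\delta^{2/3})$ without radial thrusters. For this pulse set and a nearby circular target we also find the leading constants. A hybrid feedback that stores a firing plan attains the worst-case order.
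\end{abstract}

\section{Introduction}

Servicing, inspection and debris removal all require a chaser spacecraft to match the position and velocity of a target. The thrusters that do this cannot produce arbitrary velocity changes. They saturate, they need time between firings, and they cannot fire below a minimum impulse bit. Some deliver a single pulse size, and a valve timed by a digital clock delivers nominally only multiples of one unit. A designer needs to know whether such thrusters can complete a rendezvous, and how much extra fuel they use.

Hybrid systems theory~\cite{GST} has been applied to linearized rendezvous in~\cite{Brentari,SVZ,Chuy}. Our starting point is the work of Seuret, Vazquez and Zaccarian~\cite{SVZ}, who design saturated impulsive laws with dwell time for the Hill-Clohessy-Wiltshire (HCW) model and leave the minimum impulse bit and eccentric orbits open. The impulse bit is included in the local hovering controller of~\cite{Sanchez}, for linearized motion and orientable thrusters, and it is handled numerically in~\cite{Malyuta}. The solver of~\cite{Hunter} gives cost bounds for constrained impulsive control of linear models. For the nonlinear two-body problem, controllability~\cite{ChenChitour} and Lyapunov rendezvous laws~\cite{KGT} have been studied with thrust that can be made arbitrarily small. We know of no earlier result giving matching upper and lower bounds on the fuel lost to the impulse bit in the two-body problem.

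The coordinates of~\cite{SVZ} expose the difficulty. Their drift variable $\beta$ is constant in free motion and obeys $\beta^+=\beta-3u_y$ under an along-track impulse $u_y$. Their law cancels it with a last impulse of exactly the right size. If all pulses lie in $q\mathbb Z$, then $\beta$ is conserved modulo $3q$, a lattice obstruction of the kind studied in~\cite{BMP}. The HCW model thus predicts that almost no initial drift can ever be stopped.

This paper shows that the prediction fails for the true dynamics, and finds the cost of overcoming it. For small pulses along the axes of the chaser's orbital frame, we derive an exact nonlinear version of the law for $\beta$. It contains a small term that depends on where each pulse is fired, so timing can replace throttling. The cost is set by a balance between the size of this term and the accuracy with which sums of pulses approximate the drift. Near a circular target of speed $V$, for instance, pulses of a single size $\delta$ require in the worst case a fuel asymptotic to $2\sqrt{V\delta}$, although ideal thrusters would need only $O(\delta)$.

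Section~\ref{sec:problem} states the problem. Sections~\ref{sec:z} and~\ref{sec:plane} treat the out-of-plane and in-plane motions near the target orbit. Section~\ref{sec:combined} adds the transfer from distant orbits, proves the main result and gives the hybrid feedback. Section~\ref{sec:examples} works out three families of thrusters, and Section~\ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{Two-body model}

We choose units in which the gravitational parameter is $1$. In free motion the chaser obeys
\begin{equation}\label{eq:kepler}
\dot r=v,\qquad \dot v=-r/|r|^3 .
\end{equation}
The target, whose variables carry the subscript $T$, obeys the same equation on an orbit of eccentricity $e\in[0,1)$. We write $\xi=(r,v,r_T,v_T)$ and $\err(\xi)=|r-r_T|+|v-v_T|$.

With $h=r\times v$, the radial, cross-track and along-track axes of the chaser are $e_x=r/|r|$, $e_z=h/|h|$ and $e_y=e_z\times e_x$. We use Hamilton's hodograph~\cite{Hamilton},
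\[
v=c\,e_y+w,\qquad c=1/|h|,\qquad \rho=|w| ,
\]
in which $c$ and $w\perp e_z$ are constant along~\eqref{eq:kepler}. The \emph{orbit} $o=(e_z,c,w)$ lies on a five-dimensional manifold in $\mathbb R^7$. Its \emph{shape} $(c,\rho)$ determines it up to rotation. The eccentricity is $\rho/c$, the true anomaly $f$ is the angle from $w$ to $e_y$, and
\[
v_y:=v\cdot e_y=c+\rho\cos f,\quad \frac1{|r|}=c\,v_y,\quad E=\frac{\rho^2-c^2}2,
\]
where $E$ is the energy. We define the \emph{drift} $b$ by
\begin{equation}\label{eq:H}
b=H(o)-H(o_T),\qquad H=\sqrt{c^2-\rho^2/2}.
\end{equation}
At a circular target, the linearization of $b$ is $\beta/3$.

For $o$ near $o_T$, the \emph{phase} $\psi$ is the mean longitude of the chaser minus that of the target, with the target's plane as reference. It is a smooth angle, also at circular orbits~\cite{Broucke}, and $\dot\psi=O(|E-E_T|)$ in free motion. For $\psi\in[-\pi,\pi]$, $\err(\xi)$ is comparable to $|o-o_T|+|\psi|$.

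\subsection{Propulsive model and constraints}

The pulse sizes form a compact set $S$ with
\[
\delta\in S\subset[\delta,M\delta],
\]
so that $\delta$ is the minimum impulse bit and $M\delta$ is a saturation level. A \emph{pulse} $s\in\pm S$ on axis $i$ is the limit of a short burn along $e_i$. It is the flow of $dv/ds=e_i$ over a parameter length $s$, with $r$ fixed, and it uses fuel $|s|$. For $i=x,y$ this gives $v^+=v+se_i$. For $i=z$ it rotates $v$ about $e_x$ by the angle $s/v_y$, which is $v+se_z$ to first order. We consider two layouts:
\begin{itemize}
\item $\nu=1$: all three axes are available;
\item $\nu=2$: only the axes $y$ and $z$ are available.
\end{itemize}

Given $0<R_1<R_2$, the orbits that stay between these radii form the compact set
\[
\Omega=\{o:\ c(c+\rho)\le 1/R_1,\ c(c-\rho)\ge 1/R_2\}.
\]
A \emph{maneuver} is a finite sequence of pulses that keeps the orbit in $\Omega$, each pulse being preceded by a coast at least as long as a dwell time $\tau>0$. It is a \emph{rendezvous} if it ends with $\err(\xi)=0$. The target orbit, and the initial orbit in Section~\ref{sec:combined}, lie in a fixed compact subset $\mathcal K$ of the interior of $\Omega$.

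Throughout, $\delta$ is sufficiently small. Its threshold, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and the generic positive constants $a$ and $K$ depend only on $R_1,R_2,\mathcal K,M,\tau$ and, where it appears, a constant $B$. In particular they do not depend on $S$, $\delta$ or $e$. Any sequence of firing points can be executed in time $O(1)$ per pulse, since every point of an orbit is visited once per period.

\begin{remark}
At a circular target this model linearizes to that of~\cite{SVZ}. The fixed attitude is an essential assumption. A chaser that can tilt its thrusters can vary the along-track component of a pulse continuously.
\end{remark}

\subsection{Control objectives}

Let $J(\xi)$ be the infimum of the fuel over all rendezvous starting at $\xi$. We compare it with the classical time-free cost for ideal thrusters~\cite{Marec}. Let $\mathcal F(o)$ be the set of derivatives $\pm\, do/ds$ over all available axes and all firing points on $o$. Define $d(o)$ as the infimum of all $L$ for which an absolutely continuous path $\gamma:[0,L]\to\Omega$ joins $o$ to $o_T$ with $\gamma'\in\conv\mathcal F(\gamma)$ almost everywhere. A rendezvous parametrized by the fuel spent is such a path, so $J(\xi)\ge d(o)$.

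The objectives are to show that $J$ is finite, to determine the size of $J-d$, and to attain it by feedback. The answer involves the set of signed sums
\[
\Sigma(L)=\Big\{\sum\nolimits_j s_j:\ s_j\in\pm S,\ \sum\nolimits_j|s_j|\le L\Big\},
\]
which is compact and contains $0$, and the quantities
\begin{align}
p(b)&=\inf\big\{L\ge\delta:\ \dist(b,\Sigma(L))\le L(e+L)^\nu\big\},\label{eq:p}\\
\bar p&=\sup\nolimits_{|b|\le\delta}\,p(b).\label{eq:pbar}
\end{align}
The inequality in~\eqref{eq:p} holds for all $L>p(b)$. If $|b|\lesssim\delta$, then
\begin{equation}\label{eq:pfacts}
\delta\le p(b)\lesssim\bar p,\qquad p(b)\,(e+p(b))^\nu\lesssim\delta .
\end{equation}
Indeed, $b$ differs from a point of $[-\delta,\delta]$ by $O(1)$ pulses $\pm\delta$, which gives the first bound. The second is clear if $p(b)=\delta$. Otherwise $L(e+L)^\nu<\dist(b,\Sigma(L))\le|b|$ for $\delta\le L<p(b)$.

In particular $\bar p\lesssim\delta^{1/(\nu+1)}$. The shapes constructed in the next two sections stay within $O(\delta^{1/3})$ of the target's shape, so the constraint $o\in\Omega$ holds there automatically.

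\section{Steering in the $z$ direction}\label{sec:z}

A cross-track pulse rotates the orbit rigidly about the radius vector, and so preserves its shape. A pulse $-\delta$ moves $e_z$ along a great circle, in the direction $e_y$, through the angle $\delta/v_y$. Let $\iota$ be the angle between $e_z$ and the normal of the target orbit. One pulse size is enough to cancel it.

\begin{theorem}\label{thm:z}
If $\iota\le B\delta$, then $O(1)$ cross-track pulses $\pm\delta$ make $\iota=0$.
\end{theorem}

\begin{proof}
Suppose $\iota>0$. Call \emph{node} the point of the orbit where $e_y$ points along the shortest arc from $e_z$ to the target's normal. Let $\theta\asymp\delta$ be the value of $\delta/v_y$ there. A pulse $+\delta$ at the node increases $\iota$ by $\theta$, and if $\iota>\theta$ a pulse $-\delta$ there decreases it by $\theta$. Neither changes the node or $\theta$. After $O(1)$ pulses we therefore have $\theta<\iota\le2\theta$.

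Now let the firing point of one pulse $-\delta$ range over the orbit. The result $\iota^+=0$ could only occur at the node, where $\iota^+=\iota-\theta>0$. Hence $\iota^+-\theta^+$ is a continuous function of the firing point. It equals $\iota-2\theta\le0$ at the node. At the opposite point, $\iota^+>\iota$ and $\theta^+=\theta$, so it is positive. Some firing point thus gives $\iota^+=\theta^+$, and a pulse $-\delta$ at the new node aligns the planes.
\end{proof}

\section{Steering in the orbital plane}\label{sec:plane}

As in~\cite{SVZ}, the in-plane design is hierarchical. We first match the shape, which includes the drift, and then the direction of periapsis and the phase. Two symmetries are used repeatedly. By rotational invariance, a transition between shapes that is possible from one orbit is possible from every orbit of the same shape. Also, every transition can be run backwards, because the opposite pulse at the same point undoes a pulse.

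\subsection{Effect of one pulse}

The following identities replace the linear law for $\beta$.

\begin{lemma}\label{lem:pulse}
A radial pulse gives $c^+=c$ and $w^+=w+se_x$. An along-track pulse gives $E^+-E=s(v_y+s/2)$ and
\begin{align}
w^+&=w+\lambda e_y,\qquad \lambda=s\Big(1+\frac{c}{v_y+s}\Big),\label{eq:w}\\
c^+-c&=k-\sgn(s)\sqrt{s^2+k^2},\quad k=\frac{(\rho^+)^2-\rho^2}{2(c+c^+)},\label{eq:c}\\
H-H^+&=s\,\frac{c+c^+}{H+H^+}\sqrt{1+k^2/s^2}.\label{eq:Hjump}
\end{align}
If a maneuver uses fuel $L$, keeps $\rho\le\bar\rho$, and has along-track pulses with signed sum $m$, then
\begin{equation}\label{eq:budget}
H_{\rm start}-H_{\rm end}=m+O(L\bar\rho^{\,\nu}).
\end{equation}
\end{lemma}

\begin{proof}
A radial pulse does not change $h$, which gives the first claim. An along-track pulse changes $|v|^2/2$ by $s(v_y+s/2)$ and multiplies $|h|$ by $1+s/v_y$. Thus $D:=c-c^+=sc/(v_y+s)$ and $w^+=w+(s+D)e_y$, which is~\eqref{eq:w}. Since $w\cdot e_y=v_y-c=sc/D-s-c$, we get
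\begin{align*}
(\rho^+)^2-\rho^2&=(s+D)(2\,w\cdot e_y+s+D)\\
&=(s^2-D^2)(c+c^+)/D .
\end{align*}
Hence $D^2+2kD=s^2$, and~\eqref{eq:c} follows because $D$ has the sign of $s$. The identity $(H^+)^2-H^2=(c+c^+)(c^+-c-k)$ then gives~\eqref{eq:Hjump}.

We have $c/H=1+O(\rho^2)$ and $|k|\lesssim|s|(\rho+\rho^+)$. So an along-track pulse lowers $H$ by $s+O(|s|(\rho+\rho^+)^2)$. A radial pulse changes $H$ by $O(|s|\bar\rho)$, and a cross-track pulse does not change it. Summing gives~\eqref{eq:budget}.
\end{proof}

Fix a constant $\Lambda\ge M$ such that $|\lambda|\le\Lambda\delta$ on $\Omega$. An in-plane pulse of either sign, fired where it points along $w$ (anywhere if $w=0$), increases $\rho$ by an amount in $[\delta,\Lambda\delta]$. Once $\rho\ge\Lambda\delta$, its next value can be prescribed.

\begin{lemma}\label{lem:step}
Let $\rho\ge\Lambda\delta$, $|\rho'-\rho|\le\delta$ and $s\in\pm S$. On each available in-plane axis, some firing point gives $\rho^+=\rho'$. The resulting $c^+$ is a continuous function of $(c,\rho,\rho')$. An along-track pulse with $\rho^+=\rho$ gives exactly $c^+=c-s$.
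\end{lemma}

\begin{proof}
Firing along $w$ gives $\rho^+\ge\rho+\delta$, and firing against $w$ gives $\rho^+\le\rho-\delta$. The intermediate values are attained by continuity. For given $c,\rho,\rho'$, the right side of~\eqref{eq:c} has derivative $O(\delta)$ in $c^+$. Hence~\eqref{eq:c} has a unique solution near $c$, continuous in the data. The last claim is~\eqref{eq:c} with $k=0$.
\end{proof}

We call an along-track pulse with $\rho^+=\rho$ a \emph{level pulse}. Level pulses reproduce the HCW law, including its lattice.

\subsection{Exact correction of the drift}

To leave the lattice, we use short blocks whose along-track pulses sum to zero and which restore $\rho$. They have no effect on the HCW drift, but they change $c$ by an adjustable amount.

\begin{lemma}\label{lem:block}
Let $(c,\rho)$ and $(c',\rho)$ be shapes near the target's, with $\rho\ge2\Lambda\delta$. They are joined by
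\[
O\big(1+|c-c'|/(\delta\rho^\nu)\big)
\]
in-plane pulses $\pm\delta$. All intermediate shapes are within $O(\delta)$ of the segment between the two.
\end{lemma}

\begin{proof}
Let $t\in[0,\delta]$. The blocks below exist by Lemma~\ref{lem:step}.

For $\nu=1$, fire $+\delta$ along-track so that $\rho$ becomes $\rho-t$, restore $\rho$ with a radial pulse, and fire a level pulse $-\delta$. By~\eqref{eq:c}, the change of $c$ is
\[
\Delta(t)=k-\sqrt{\delta^2+k^2}+\delta\le k ,
\]
where $k$ belongs to the first pulse. At $t=\delta$ we have $k\le-a\delta\rho$.

For $\nu=2$, fire $+\delta$ along-track twice, taking $\rho$ to $\rho+t$ and back, and then fire two level pulses $-\delta$. Let $k_1\ge0\ge k_2$ belong to the first two pulses. Their numerators are opposite, and the denominator of $k_2$ is smaller because positive pulses decrease $c$. Thus $k_1+k_2\le0$ and
\begin{align*}
\Delta(t)&=k_1+k_2-\sum\nolimits_{j=1}^2\Big(\sqrt{\delta^2+k_j^2}-\delta\Big)\\
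&\le\delta-\sqrt{\delta^2+k_1^2}.
\end{align*}
At $t=\delta$ we have $k_1\asymp\delta\rho$.

In both cases $\Delta$ is continuous, $\Delta(0)=0$ and $\Delta(\delta)\le-a\delta\rho^\nu$. One block therefore lowers $c$ by any chosen amount in $[0,a\delta\rho^\nu]$. Repeat it from the larger of $c,c'$ down to the smaller, and run the sequence backwards if necessary.
\end{proof}

\subsection{Exact correction of the periapsis and phase}

Once the shapes agree, the remaining errors are removed by pairs of pulses placed symmetrically about the line of apsides.

\begin{lemma}\label{lem:phase}
Suppose that $o$ and $o_T$ have the same normal and the same shape. There is a rendezvous with $O(1+|w-w_T|/\delta)$ along-track pulses $\pm\delta$ and duration $O(1/\delta)$. Along it, the error is $O(\delta+\err(\xi))$, where $\xi$ is the initial state.
\end{lemma}

\begin{proof}
\emph{Mirror pairs.} We \emph{lift} an orbit by firing $\lceil2\Lambda\rceil$ pulses $+\delta$ at periapsis, which is an arbitrary fixed point if the orbit is circular. Then $2\Lambda\delta\le\rho\lesssim\rho_T+\delta$. As many pulses $-\delta$ at periapsis restore the shape. Neither operation moves the direction of periapsis.

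On the lifted orbit, fire $+\delta$ at anomaly $-f$. By~\eqref{eq:w}, $w$ turns through $-\chi(f)$, where
\[
\chi(f)=\arctan\frac{\lambda\sin f}{\rho+\lambda\cos f}.
\]
The new anomaly is $-(f-\chi)$. Coast through the angle $2(f-\chi)$. At the point reached, $|r|$ and $v_y$ are as at the start of the coast and the radial velocity is reversed. A pulse $-\delta$ there restores the lifted shape, at anomaly $f$. This \emph{pair} turns the periapsis through $-2\chi(f)$.

Here $f$ is a real number, so the coast may include full revolutions. We take $f\ge f_0-\pi/2$, where $f_0$ is a fixed multiple of $2\pi$, large enough for the dwell time. The function $\chi$ is continuous, odd and $2\pi$-periodic, with $|\chi|\lesssim\delta/\rho$ and $\chi(\pi/2)\gtrsim\delta/\rho$. So one pair with $|f-f_0|\le\pi/2$ produces any rotation of size at most $a\delta/\rho$.

A lift, $O(1+|w-w_T|/\delta)$ pairs and the removal of the lift now give $o=o_T$. Meanwhile $E-E_T=O(\delta)$, so $\psi$ changes by $O(\delta+|w-w_T|)$. It remains to cancel $\psi$ by maneuvers from $o_T$ to itself.

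\emph{Coarse shifts.} Fire $\pm\delta$, and fire the opposite pulse at the same point $i$ revolutions later. This shifts $\psi$ by $\mp i\,a_\pm$, with $a_\pm\asymp\delta$. Every $i$ above a fixed bound is allowed, so consecutive available shifts differ by at most $K_1\delta$ for a constant $K_1$.

\emph{Fine shifts.} Fix an integer $N=O(1)$ with $N\chi(\pi/2)\ge\max|\chi|$, and let $j\ge1$ be an integer. Lift the orbit, and perform one pair with parameter $f\in[f_0,f_0+2\pi j]$. Then perform $N$ pairs with a common parameter $g\in[f_0-\pi/2,f_0+\pi/2]$, and remove the lift. The first pair is placed in an arc running from anomaly $-(2f_0+2\pi j)$ to $2f_0+2\pi j$, and each other pair in an arc from $-2f_0$ to $2f_0$. All firing times are then continuous in $(f,g)$.

The total rotation is $\Theta=-2\chi(f)-2N\chi(g)$. It is nonnegative on the side $g=f_0-\pi/2$ of the parameter rectangle and nonpositive on the opposite side. By rotational invariance, the change of phase is $\Psi_1(f)+\Psi_2(g)$, where $\Psi_1=O(j\delta)$ comes from the first arc, and $|\Psi_2|\le K_2\delta$ with $K_2$ independent of $j$. Both functions are continuous.

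At the two extreme values of $f$, the pulses of the first pair occur at periapsis. The two arcs differ only in that $2j$ revolutions are made with a period longer by at least $a\delta$. Hence $\Psi_1(f_0)-\Psi_1(f_0+2\pi j)\gtrsim j\delta$. Choose $j=O(1)$ so that
\[
I=[\Psi_1(f_0+2\pi j)+K_2\delta,\ \Psi_1(f_0)-K_2\delta]
\]
has length at least $K_1\delta$. For $y\in I$, the function $\Psi_1+\Psi_2-y$ is nonnegative on the side $f=f_0$ and nonpositive on the opposite side. By the Poincar\'e--Miranda theorem, it has a common zero with $\Theta$. So every shift in $I$ is realized by $O(1)$ pulses that return to $o_T$.

Finally, $-\psi$ is the sum of an element of $I$ and a coarse shift with $i=O(1+|\psi|/\delta)$. During these two maneuvers $|\psi|$ exceeds its starting value by at most $O(\delta)$.
\end{proof}

\subsection{Fuel cost near the target orbit}

These lemmas give the order of the cost from each state near the target orbit, whatever its phase.

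\begin{theorem}\label{thm:local}
Let $|o-o_T|\le B\delta$ and $\err(\xi)>0$, and let $b$ be the drift~\eqref{eq:H}. Then
\[
J(\xi)\asymp p(b).
\]
The upper bound is achieved by a rendezvous of duration $O(1/\delta)$ along which the error is $O(p(b)+\err(\xi))$.
\end{theorem}

\begin{proof}
Write $p=p(b)$. A rendezvous needs at least one pulse, so its fuel satisfies $L\ge\delta$. Along it $\rho\lesssim e+L$. By~\eqref{eq:budget}, $\dist(b,\Sigma(L))\le KL(e+L)^\nu$ for some $K\ge1$. Hence $KL$ satisfies the inequality in~\eqref{eq:p}, and $p\le KL$.

For the upper bound, first align the planes by Theorem~\ref{thm:z}, which leaves $b$ unchanged. Put
\[
\rho_*=\max\{\rho,\rho_T\}+2\Lambda\delta+p\asymp e+p .
\]
By Lemma~\ref{lem:step} and the observation preceding it, $O(p/\delta)$ along-track pulses $\pm\delta$ take the chaser to a shape $(c_1,\rho_*)$. Their signs are free. We choose each one opposite to that of $E-E_T$, which keeps $E-E_T=O(\delta)$. The same construction, started from the target's shape, leads to a shape $(c_2,\rho_*)$. Comparing energies gives $c_1-c_2=O(\delta)$.

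Let $m_1,m_2$ be the signed sums of these two sequences, and let $H_1,H_2$ be the final values of $H$. Since $H_1^2-H_2^2=c_1^2-c_2^2$, we have $H_1-H_2=(c_1-c_2)(1+O(\rho_*^2))$. With~\eqref{eq:budget}, this gives
\[
c_1-c_2=b-m_1+m_2+O(p\rho_*^\nu).
\]
By~\eqref{eq:p}, some $m\in\Sigma(2p)$ satisfies $b-m=O(p\rho_*^\nu)$. From $(c_1,\rho_*)$, fire as level pulses all the terms of the sums $m$, $-m_1$ and $m_2$. This uses fuel $O(p)$ and ends at $(c_3,\rho_*)$ with $c_3-c_2=O(p\rho_*^\nu)$.

These level pulses have total $c_1-c_3=O(\delta)$, by~\eqref{eq:pfacts}. We order them so that all partial sums are $O(\delta)$: while terms of both signs remain, take one whose sign is opposite to that of the current sum.

Lemma~\ref{lem:block} joins $(c_3,\rho_*)$ to $(c_2,\rho_*)$ with $O(p/\delta)$ pulses. Running the target's sequence backwards then gives the chaser the target's shape. So far we have used $O(p/\delta)$ pulses and time $O(p/\delta)$, with $E-E_T=O(\delta)$ throughout. Thus $o$ and $\psi$ have moved by $O(p)$, and Lemma~\ref{lem:phase} completes the rendezvous within the stated bounds.
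\end{proof}

\subsection{Exact constants for a circular target}

For a circular target and pulses on a lattice, the leading term of $J$ can be computed. It comes from two variational inequalities for $\rho$ as a function of the fuel spent.

\begin{lemma}\label{lem:var}
Let $\rho:[0,L]\to[0,\infty)$ be Lipschitz, with $\rho(0)=\rho(L)=0$ and $|\rho'|\le2$. Let $|\rho'|\le1$ on a measurable set $X$, and let $\sigma:[0,L]\to\{-1,1\}$ have zero integral. Put
\[
Z_1=\frac12\int_X\rho\rho'\,dt,\quad
Z_2=\int_0^L\sigma\rho^2\Big(\frac14+\frac{\rho'^2}8\Big)dt .
\]
Then $|Z_1|\le L^2/8$ and $|Z_2|\le3L^3/16$. Each bound is attained, with either sign of the integral.
\end{lemma}

\begin{proof}
Let $A(t)=\int_0^t(\rho')_+$, $\bar A=A(L)$ and $\theta=\int_X(\rho')_+$. The total variation of $\rho$ is $2\bar A$, and a part $\theta$ of it is covered at speed at most $1$. So $L\ge\bar A+\theta/2$. Since $\rho\le A$,
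\[
2Z_1\le\int_XAA'\,dt\le\int_{\bar A-\theta}^{\bar A}u\,du\le\theta(L-\theta)\le\frac{L^2}4 .
\]
Reversing $t$ changes the sign of $Z_1$. Equality holds if $\rho$ rises with slope $2$ to $L/4$, rises with slope $1$ on $X$ to $3L/4$, and returns to $0$ with slope $-2$.

For $Z_2$, let $W=\max\rho\le L$, $\kappa=3W^2/16$, $y=|\rho'|/2$ and $G(\rho)=|3\rho^2/4-\kappa|\le3\kappa$. The factor $Q=1/4+y^2/2$ satisfies $y-1/4\le Q\le3/4$. Hence $\rho^2Q-\kappa\le G$, and
\[
\kappa-\rho^2Q\le(1-y)(\kappa+\rho^2/4)+y(\kappa-3\rho^2/4).
\]
Since $\kappa+\rho^2/4\le3\kappa$, we obtain $|\rho^2Q-\kappa|\le3\kappa-y(3\kappa-G)$. Every level in $(0,W)$ is crossed at least twice, and $\int_0^WG=\kappa W$. Using $\int\sigma=0$, we find
\begin{align*}
|Z_2|&\le\int_0^L|\rho^2Q-\kappa|\,dt\le3\kappa L-2\kappa W\\
&=\tfrac3{16}W^2(3L-2W)\le\tfrac3{16}L^3 .
\end{align*}
Equality holds if $\rho$ rises to $L$ and returns with slopes $\pm2$, and $\sigma=\sgn(\rho-L/2)$ or its negative.
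\end{proof}

We say that $S$ has \emph{resolution} $q$ if either $S=\{\delta\}$ and $q=\delta$, or $S=q\mathbb Z\cap[\delta,M\delta]$ with $\delta\in q\mathbb Z$ and $M\ge2$. In both cases every $m\in q\mathbb Z$ is a sum of pulses with fuel $O(\delta+|m|)$.

\begin{theorem}\label{thm:const}
Let the target be circular with speed $V$, let $S$ have resolution $q$, and let $|o-o_T|\le B\delta$. With $\zeta=\dist(b,q\mathbb Z)$,
\[
J(\xi)=\begin{cases}
(8V\zeta)^{1/2}+O(\delta), & \nu=1,\\[2pt]
(16V^2\zeta/3)^{1/3}+O(\delta+\zeta^{2/3}), & \nu=2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Rescale so that $V=1$. Let $L_*$ be the claimed leading term, and put
\[
\ell=L_*+\delta,\qquad \eta=\delta+\ell^2 .
\]
Since $\zeta\le\delta/2$, we have $\ell^{\nu+1}\lesssim\delta$, and it suffices to prove $J=L_*+O(\eta)$.

\emph{Expansion.} Consider a sequence with fuel $O(\ell)$ whose shapes stay within $O(\ell)$ of $(1,0)$. Omit its cross-track pulses, and interpolate $\rho$ linearly as a function of the fuel spent. Let $X$ be the set occupied by radial pulses and $\sigma$ the sign of the current pulse. By Lemma~\ref{lem:pulse}, $|\rho'|\le1$ on $X$ and $|\rho'|\le2+O(\ell)$ elsewhere.

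A radial pulse lowers $H$ by $((\rho^+)^2-\rho^2)/4+O(|s|\ell^2)$. For an along-track pulse, the last two factors in~\eqref{eq:Hjump} are $1+\rho^2/4$ and $1+\rho^2\rho'^2/8$, each up to $O(\delta\ell+\ell^3)$. Summing, we refine~\eqref{eq:budget} to
\begin{equation}\label{eq:refined}
H_{\rm start}-H_{\rm end}=m+Z_\nu+O(\ell^\nu\eta).
\end{equation}

\emph{Lower bound.} Take a rendezvous with fuel $L\le L_*$. As $m\in q\mathbb Z$, \eqref{eq:refined} gives $|Z_\nu|\ge\zeta-O(\ell^\nu\eta)$. For $\nu=2$, \eqref{eq:budget} also gives $\int\sigma=m=O(\delta)$.

Divide $\rho$ by a factor $1+O(\ell)$ to obtain $|\rho'|\le2$. Then add intervals of total length $O(\delta)$, outside $X$, to make $\rho$ vanish at both ends and, if $\nu=2$, to make $\int\sigma=0$. These changes alter $Z_\nu$ by $O(\ell^\nu\eta)$. Lemma~\ref{lem:var} now yields $L_*^{\nu+1}-L^{\nu+1}\lesssim\ell^\nu\eta$. If $L_*\ge\delta$, this implies $L_*-L\lesssim\eta$, and otherwise that bound is trivial.

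\emph{Upper bound.} Align the planes. Choose $\zeta'\in\{-\zeta,\zeta\}$ with $b-\zeta'\in q\mathbb Z$, and take the extremal of Lemma~\ref{lem:var} with $L=L_*$ and $Z_\nu=\zeta'$. Let $W\ge3L_*/4$ be its maximum.

Execute its rising part from the chaser's shape, and its falling part backwards from the target's shape. On each piece of constant slope and sign, use pulses $\pm\delta$ fired along $w$, their number being the length of the piece divided by $\delta$, rounded down. For $\nu=1$, use radial pulses on $X$ and along-track pulses of alternating signs elsewhere. For $\nu=2$, use the signs given by $\sigma$ in forward order. Then $\rho$ follows the extremal within $O(\eta)$, with slopes correct within $O(\ell)$.

With further fuel $O(\eta)$, the two parts end at shapes $(c_1,\rho_*)$ and $(c_2,\rho_*)$, where $\rho_*\ge\max\{W,2\Lambda\delta\}$ and $\rho_*=W+O(\eta)$. Thus $\rho_*\asymp\ell$. In forward order, the two parts together have fuel $L_*+O(\eta)$, signed sum $O(\eta)$ and integral $Z_\nu=\zeta'+O(\ell^\nu\eta)$. Applying~\eqref{eq:refined} to each part gives
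\[
H_1-H_2=m'+O(\ell^\nu\eta),\quad m'\in q\mathbb Z,\quad m'=O(\eta).
\]
The same holds for $c_1-c_2=(H_1-H_2)(1+O(\ell^2))$. Level pulses remove $m'$ and Lemma~\ref{lem:block} removes the remainder, each with fuel $O(\eta)$. After the falling part, the chaser is on the target's circle. Lemma~\ref{lem:phase} corrects the phase with fuel $O(\delta)$.
\end{proof}

\begin{remark}
The order of this cost does not come from asking for zero error. In the setting of Theorem~\ref{thm:const}, suppose that a maneuver with fuel $L$ only achieves $\err\le R$ for all later times, with $R$ small. Its final orbit has $E=E_T$ and $\rho\lesssim R$, so $H=V+O(R^2)$. By~\eqref{eq:budget}, $\zeta\lesssim L(L+R)^\nu+R^2$. Hence $L\gtrsim\zeta^{1/(\nu+1)}$ whenever $R\le a\sqrt\zeta$ with $a$ small enough.
\end{remark}

\section{Combined hybrid feedback}\label{sec:combined}

To start from a distant orbit, we must follow an almost optimal ideal path while losing only $O(1)$ pulses. We use the following theorem of B\'ar\'any and Grinberg~\cite{BG}. If sets $W_0,W_1,\ldots$ lie in the ball of radius $R$ about the origin of $\mathbb R^n$ and $0\in\conv W_j$ for all $j$, then there are $w_j\in W_j$ whose partial sums all have norm at most $2nR$. Combining such a bound with Gronwall's inequality is familiar in mixed-integer optimal control~\cite{Sager}.

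\begin{lemma}\label{lem:far}
The function $d$ is bounded and continuous on $\mathcal K$, and $d(o)\lesssim|o-o_T|$ near $o_T$. From every $o\in\mathcal K$, a maneuver with at most $d(o)/\delta+O(1)$ pulses $\pm\delta$ reaches an orbit within $O(\delta)$ of $o_T$.
\end{lemma}

\begin{proof}
On a compact neighborhood of $\Omega$, the sets $\mathcal F(o)$ are compact, symmetric and Lipschitz in $o$ for the Hausdorff distance. They span the tangent space. Indeed, along-track thrust moves $(c,w)$ in the directions $(-c,(v_y+c)e_y)$. If an in-plane covector $(\alpha,u)$ annihilates all of them, choosing $e_y\perp u$ gives $\alpha=0$, and then $u=0$. Cross-track thrust supplies the two directions of $e_z$. So $\conv\mathcal F(o)$ contains a tangent ball of fixed radius.

In the coordinates $(e_z,c^2,cw)$, the set $\Omega$ is convex for each $e_z$, and its interior is connected. The claims about $d$ follow.

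Take a path as in the definition of $d$, of length at most $d(o)+\delta$. We first move it away from $\partial\Omega$ by the map
\[
(e_z,c^2,cw)\mapsto\big(e_z,\ (1-\epsilon)c^2+\epsilon\kappa_0,\ (1-\epsilon)cw\big),
\]
where $\kappa_0=(1/R_1+1/R_2)/2$. This map is $O(\epsilon)$-close to the identity in $C^1$, and it sends $\Omega$ to points at distance at least $a\epsilon$ from $\partial\Omega$. By the ball property, the velocity of the image path lies in $(1+O(\epsilon))\conv\mathcal F$. Reparametrize the path and join its ends to $o$ and $o_T$. Prolong it by a constant piece so that its length is a multiple of $\delta$. We obtain an admissible path $\gamma$ with the same margin and length $N\delta\le d(o)+O(\delta+\epsilon)$.

Let $\gamma_j=\gamma(j\delta)$. Then $\gamma_{j+1}-\gamma_j=\delta\bar u_j+O(\delta^2)$ with $\bar u_j\in\conv\mathcal F(\gamma_j)$. The B\'ar\'any--Grinberg theorem, applied to the sets $\mathcal F(\gamma_j)-\bar u_j$, gives $u_j\in\mathcal F(\gamma_j)$ such that $\sum_{j<i}(u_j-\bar u_j)=O(1)$ for all $i$.

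Starting from $o_0=o$, fire on the orbit $o_j$ the pulse $\pm\delta$ corresponding to a point of $\mathcal F(o_j)$ nearest to $u_j$. Then
\[
o_{j+1}-o_j=\delta u_j+O(\delta|o_j-\gamma_j|+\delta^2).
\]
Since $N\delta=O(1)$, summation gives
\[
|o_i-\gamma_i|\le K\delta+K\delta\sum\nolimits_{j<i}|o_j-\gamma_j| .
\]
By induction and the discrete Gronwall inequality, $|o_i-\gamma_i|=O(\delta)$ for $i\le N$, with a constant independent of small $\epsilon$. Taking for $\epsilon$ a large constant times $\delta$ keeps the whole maneuver in $\Omega$.
\end{proof}

We can now state the main result. It identifies $\bar p$ in~\eqref{eq:pbar} as the cost of the pulse set $S$.

\begin{theorem}\label{thm:main}
There are $\delta_0,K>0$, depending only on $R_1,R_2,\mathcal K,M,\tau$, such that the following holds for $\nu\in\{1,2\}$, $\delta\le\delta_0$, every compact $S$ with $\delta\in S\subset[\delta,M\delta]$, and every $o_T\in\mathcal K$.
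\begin{enumerate}
\item From every state with $o\in\mathcal K$ there is a rendezvous with duration at most $K/\delta$ and fuel at most $d(o)+K\bar p$. If $\err(\xi)<\delta$, it can be chosen with error at most $K\bar p$ throughout.
\item There is a state with $\err(\xi)\le K\delta$ from which every rendezvous, of any duration, uses fuel at least $d(o)+\bar p/K$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:far} and then Theorem~\ref{thm:local}, and use~\eqref{eq:pfacts}. If $\err(\xi)<\delta$, then $|o-o_T|\lesssim\delta$ and Theorem~\ref{thm:local} alone suffices.

For the second claim, let $0<|b|\le\delta$. Changing only $c$ in $o_T$ and taking $\psi=0$ gives a state with drift $b$, error $O(|b|)$ and $d(o)\lesssim|b|$. For $b$ small enough, $J-d\ge\delta/2$. For $b$ with $p(b)\ge\bar p/2$, Theorem~\ref{thm:local} gives $J-d\ge a\bar p-O(\delta)$. The larger of these two lower bounds is at least a constant times $\bar p$.
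\end{proof}

To close the loop, we use the hybrid framework of~\cite{GST}. Let $o_T$ lie in the interior of $\mathcal K$. Choose a tolerance $\varepsilon\in(0,\delta)$ so small that $\err(\xi)\le2\varepsilon$ implies $o\in\mathcal K$.

The controller state is a \emph{plan} $\varpi$. This is a possibly empty list of at most $(\max_{\mathcal K}d+K\bar p)/\delta$ triples $(t_j,i_j,s_j)$, each giving a delay in $[0,K/\delta]$, an axis and a pulse. The plans form a finite disjoint union of compact sets. Let $\Pi(\xi)$ be the set of plans that describe a rendezvous from $\xi$ satisfying all the bounds in item~1 of Theorem~\ref{thm:main}. Among states with $o\in\Omega$, define
\begin{align*}
\mathcal C&=\{\varpi=\emptyset,\ \err(\xi)\le\varepsilon\}\cup\{\varpi\ne\emptyset\},\\
\mathcal D_{\rm load}&=\{\varpi=\emptyset,\ \err(\xi)\ge\varepsilon,\ o\in\mathcal K\},\\
\mathcal D_{\rm fire}&=\{\varpi\ne\emptyset,\ t_1=0\}.
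\end{align*}
On $\mathcal C$, both spacecraft flow according to~\eqref{eq:kepler}, and $\dot t_1=-1$ if the plan is not empty. On $\mathcal D_{\rm load}$, the jump is $\varpi^+\in\Pi(\xi)$. On $\mathcal D_{\rm fire}$, the first pulse is fired and its triple is deleted.

Let $\mathcal A$ be the set of closed-loop states reachable from $\{\varpi=\emptyset,\ \err(\xi)\le\varepsilon\}$.

\begin{theorem}\label{thm:feedback}
Every maximal solution starting with $\varpi=\emptyset$ and $o\in\mathcal K$ is complete, respects the constraints, and uses fuel at most $d(o)+K\bar p$. Either it never fires and keeps $\err\le\varepsilon$, or it loads one plan and reaches $\err=0$ within a further time $K/\delta$. The set $\mathcal A$ is compact and asymptotically stable, and $\err\le K\bar p$ on it.
\end{theorem}

\begin{proof}
The orbit is constant until a plan is loaded, and $\Pi(\xi)\neq\emptyset$ by Theorem~\ref{thm:main}. A loaded plan ends with $\err=0$, after which no jump is possible. This proves the statements about solutions and the error bound on $\mathcal A$.

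The execution of a plan depends continuously on $(\xi,\varpi)$, and $d$ is continuous. The requirements defining $\Pi$ are closed conditions, and the one on the error is imposed on the open set $\{\err<\delta\}$. So $\Pi$ has a compact graph, and the closed loop satisfies the hybrid basic conditions~\cite[As.~6.5]{GST}.

The set $\mathcal A$ consists of $\{\varpi=\emptyset,\ \err\le\varepsilon\}$ and the executions of the plans loaded at $\err=\varepsilon$. It is therefore compact and forward invariant. Consider a state close enough to $\mathcal A$. If its plan is not empty, uniform continuity shows that the plan ends with $\err\le\varepsilon$. If its plan is empty and it lies outside $\mathcal A$, it loads a plan and reaches $\err=0$. Thus all solutions from a neighborhood enter $\mathcal A$ within a bounded hybrid time. Under the basic conditions, a compact forward invariant set that uniformly attracts a neighborhood is asymptotically stable~\cite[Prop.~7.5]{GST}.
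\end{proof}

\begin{remark}
By~\cite[Thm.~7.21]{GST}, this stability is robust, in the practical sense, to sufficiently small perturbations. We do not quantify the margin, and the fuel bound concerns the unperturbed system. Unlike the laws of~\cite{SVZ}, this feedback is not in closed form.
\end{remark}

\section{Examples}\label{sec:examples}

Let $\Gamma(L)=\max_{|b|\le\delta}\dist(b,\Sigma(L))$. Then $\bar p$ is the infimum of all $L\ge\delta$ with $\Gamma(L)\le L(e+L)^\nu$. We evaluate it for three families.

\emph{Limited throttling.} Let $S=[\delta,(1+\omega)\delta]$ with $0\le\omega\le1$. Every point of $\Sigma(L)$ is within $\omega L$ of $\delta\mathbb Z$, so $\delta/2-\omega L\le\Gamma(L)\le\delta$. If $\omega>0$, then $\lceil1/\omega\rceil$ differences of two pulses cover $[-\delta,\delta]$. It follows that
\[
\bar p\asymp\frac{\delta}{\omega+e^\nu+\delta^{\nu/(\nu+1)}} .
\]
A fixed positive throttle range or eccentricity thus limits the loss to a bounded number of impulse bits. When $\omega=e=0$, the loss has order $\delta^{1/2}$ with radial thrusters and $\delta^{1/3}$ without them.

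\emph{A clocked valve.} If $S$ has resolution $q$, then $\Gamma(L)\ge q/2$, with equality for $L\ge3\delta$. Hence
\[
\bar p\asymp\delta+\min\{q/e^\nu,\ q^{1/(\nu+1)}\}.
\]
For a circular target and the worst drift $\zeta=q/2$, the leading terms in Theorem~\ref{thm:const} are $2(Vq)^{1/2}$ and $2(V^2q/3)^{1/3}$. At the altitude of $500$~km considered in~\cite{SVZ}, $V\approx7.6$~km/s. For $q=1$~mm/s these terms are about $5.5$~m/s with radial thrusters and $54$~m/s without them.

\emph{Two pulse sizes.} If $S$ has two elements, then $\Sigma(L)$ has $O(L/\delta)$ points in $[-2\delta,2\delta]$, so $\Gamma(L)\gtrsim\delta^2/L$. This order is attained when the ratio of the sizes is the golden ratio, whose first $N$ multiples are $O(1/N)$-dense modulo $1$. That choice gives the best order possible with two sizes,
\[
\bar p\asymp\min\{\delta/e^{\nu/2},\ \delta^{2/(\nu+2)}\}.
\]
At a circular target, it improves the exponents $1/2$ and $1/3$ to $2/3$ and $1/2$.

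\section{Conclusion}\label{sec:concl}

This paper showed that small pulses of a single size, fired along the axes of the chaser's orbital frame, suffice for exact rendezvous in the two-body problem under dwell-time and altitude constraints. For every compact set of small pulse sizes with bounded ratio, the worst-case loss against ideal thrusters is given by~\eqref{eq:p}--\eqref{eq:pbar} up to constant factors, uniformly over a compact set of target orbits. Near circular orbits this loss depends on the arithmetic of the pulse sizes and on nonlinear terms that the HCW model omits. It remains open how the loss changes under oblateness, drag, execution errors and keep-out zones, and whether a closed-form feedback can attain it.

\end{document}
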